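# Sharp Rate Exponents for the Backward Pass of Kernel Bayes Smoothing with Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem for the nonparametric kernel Bayes' smoother (nKB-smoother) of Nishiyama et al. states that a backward step preserves the rate exponent of its inputs, provided that a function $\xi_t$ built from the backward conditional kernel means lies in $\mathcal H\otimes\mathcal H$. We determine how much of this survives when the lag grows with the number $l$ of transition pairs. We consider the Sobolev kernel of order $s$ on the $d$-dimensional torus, uniformly sampled states, and models with $\|\xi_t\|\le K$ whose backward kernels forget at rate $\theta<1$. Density bounds may grow faster than $\log l$ but subpolynomially, and the estimator receives the exact filtering and predictive densities. For $K>1$, the minimax error over all lags is $l^{-\alpha+o(1)}$, where
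$$\alpha=\min\Big\{\frac12,\ \frac sd\cdot\frac{\log(1/\theta)}{\log(1/\theta)+\frac14\log\max\{1,K^2-1\}}\Big\}.$$
Thus the numerical value of the norm enters the exponent, which tends to zero as $K$ grows. We also find the exponent at every logarithmic lag, and the exact loss of exponent when only approximate filtering and conditional kernel means are available. Proofs are in the supplementary materials.

## 1 Introduction

Smoothing uses later observations to revise beliefs about an earlier hidden state. When the dynamics are known only through examples, kernel Bayesian inference [7] represents these beliefs by kernel means in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Nishiyama, Afsharinejad, Naruse, Boots and Song [12] introduced the *nKB-smoother*, which takes the output of a kernel filter and runs a linear recursion backward in time.

Their consistency theorem [12, Theorem 3.1] has one structural assumption: the Gram function $\xi_t$ of the backward conditional kernel means belongs to $\mathcal H\otimes\mathcal H$. If the estimate at time $t+1$ has rate exponent $\alpha_{t+1}$ and the conditional kernel means have exponent $\beta_t$, then the estimate at time $t$ has exponent $\min\{\alpha_{t+1},\beta_t\}$. The proof pays a factor $\|\xi_t\|^{1/2}$ at each step. Since smoothers are run over hundreds of steps, one would like to remove this factor, at least for models that forget quickly.

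Several results suggest that this should be possible. Under mixing conditions, particle smoothers for a known model have their usual rate uniformly in time [5]. For finite state spaces, estimation errors pass to the smoothing distributions uniformly in time and with no loss of rate [4]. Less is known for kernel means. The error bound for sequential kernel herding grows geometrically unless each step is nonexpansive in the RKHS norm [10]. Time-uniform bounds for kernel forecasting concern a single operator, and their constants involve the largest norm of its powers [8]. In the minimax rates for one conditional mean embedding [11] and for kernel policy evaluation [6], norm bounds affect only the constants. We know of no earlier lower bound for the dependence of kernel smoothing on the lag.

We show that forgetting does not remove the geometric factor, whatever estimator is used. We work with a Sobolev kernel on the torus and assume $\|\xi_t\|\le K$, forgetting at rate $\theta$, and slowly growing density bounds. For $K^2>2$ the true growth factor per step is $b=(K^2-1)^{1/4}$. Its competition with $\theta$ produces the ratio
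$$\gamma=\frac{\log(1/\theta)}{\log(b/\theta)} .$$
Given $l$ transition pairs with uniform starting states and the exact filter, the best exponent valid at all lags is $\min\{1/2,\gamma s/d\}$ (Theorem 3.1). Given only inputs of the kind assumed in [12], all accurate to $\delta$, the best error valid at all lags is $\delta^{\gamma+o(1)}$ (Theorem 3.2). For large $K$, a loss remains even when both kinds of information are supplied (Proposition 3.3). These are worst-case statements in which the hard model depends on $l$ or $\delta$. They do not contradict [12], where the model and the lag are fixed.

Some ingredients are familiar. Ratios of logarithms arise when growth in a strong norm is balanced against control in a weak norm, as in the perturbation theory of Keller and Liverani [9]. Bumps with random signs are standard in lower bounds for nonlinear functionals [2]. Our sign-flipping argument is an elementary case of information percolation [1]. Our estimator uses fixed-lag truncation [3] and importance weighting, which was applied to kernel Bayes' rule in [13]. The new parts are a time-invariant model that nearly attains the constraints on $\|\xi_t\|$ and on forgetting simultaneously at every step, and a stabilized backward pass that matches it.

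## 2 Preliminaries: Sobolev Kernels and Backward Operators

**Sobolev kernel:** Let $\mathcal X=(\mathbb R/\mathbb Z)^d$ with Lebesgue measure, and fix a real number $s>d/2$. Write $\langle v\rangle=(1+|v|^2)^{1/2}$ and
$$k(x,\tilde x)=\sum_{v\in\mathbb Z^d}\langle v\rangle^{-2s}e^{2\pi i v\cdot(x-\tilde x)},\qquad \|f\|_{(a)}^2=\sum_{v\in\mathbb Z^d}\langle v\rangle^{2a}|\hat f(v)|^2 .$$
The RKHS $\mathcal H$ of $k$ has norm $\|\cdot\|_{(s)}$. For $s=(d+1)/2$, $k$ is a multiple of a periodized Laplacian kernel. Put $\bar k=k(x,x)$, so that $\|f\|_\infty\le\bar k^{1/2}\|f\|_{\mathcal H}$. The constant function $1$ has unit norm and is orthogonal to all functions with integral zero. We write
$$[f]=\Big\|f-\int f\Big\|_{\mathcal H},\qquad \operatorname{osc}f=\sup f-\inf f .$$

**Kernel means:** The kernel mean of an integrable function $h$ is $m_h=\int k(\cdot,x)h(x)\,dx$. We have $\langle m_h,f\rangle_{\mathcal H}=\int fh$, $\|m_h\|_{\mathcal H}=\|h\|_{(-s)}$ and $m_1=1$.

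**Backward operators:** A *smoothing problem* consists of an initial density, a time-invariant transition density $p(x'|x)$, a time-invariant measurement likelihood $g(z|x)$, and observations $z_{1:T}$ of positive likelihood. Let $\pi_t$ be the filtering density and $\pi_{t|T}$ the smoothing density. Let $q_t(x')=\int p(x'|x)\pi_t(x)\,dx$ be the predictive density, which we assume positive. Define
$$B_tf(x')=\int f(x)\,\frac{p(x'|x)\pi_t(x)}{q_t(x')}\,dx .$$
This is a Markov operator, and the backward recursion reads
$$\int f\,\pi_{t|T}=\int (B_tf)\,\pi_{t+1|T}. \tag{1}$$
The target of estimation is $m_{X_t|z_{1:T}}=m_{\pi_{t|T}}$.

**The functions $\xi_t$ and $\Delta\xi_t$:** Let $m_{X_t|x',z_{1:t}}$ be the kernel mean of the density $p(x'|\cdot)\pi_t/q_t(x')$. Following [12], put
$$\xi_t(x',\tilde x')=\langle m_{X_t|x',z_{1:t}},\,m_{X_t|\tilde x',z_{1:t}}\rangle_{\mathcal H}.$$
Given estimates $\hat m_{X_t|x',z_{1:t}}$, define $\Delta\xi_t$ by the same formula with the estimation errors in place of the kernel means. The norms $\|\xi_t\|$ and $\|\Delta\xi_t\|$ are taken in $\mathcal H\otimes\mathcal H$.

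**Lemma 2.1.**

*(a) Let $\mu_x\in\mathcal H$ for $x\in\mathcal X$, and suppose that $\xi(x,\tilde x)=\langle\mu_x,\mu_{\tilde x}\rangle_{\mathcal H}$ belongs to $\mathcal H\otimes\mathcal H$. Then there is a bounded operator $U$ with $Uk(\cdot,x)=\mu_x$ and $\|U\|^2\le\|U^*U\|_{\rm HS}=\|\xi\|$.*

*(b) If $\|\xi_t\|\le K$, then $B_t$ maps $\mathcal H$ into itself and $[B_tf]\le(K^2-1)^{1/4}[f]$.*

The proof is in Section 6.1. In words, $\|\xi_t\|^2$ is the sum of the fourth powers of the singular values of $B_t$, and the identity $B_t1=1$ uses up one unit of this sum.

## 3 Kernel Bayesian Smoothing over Long Lags

### 3.1 The Backward Pass as an Estimation Problem

Fix $K>1$, $\theta\in(0,1)$ and $\kappa\ge1$. We impose the following conditions at all times.

- **(A1) Regularity**: $\|\xi_t\|\le K$. This is the assumption of [12], made uniform in time.
- **(A2) Forgetting**: $\operatorname{osc}B_tf\le\theta\operatorname{osc}f$ for all bounded measurable $f$.
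- **(A3) Coverage**: $p\le\kappa$, $\pi_t\le\kappa$ and $q_t\ge1/\kappa$.

The training data are $l$ independent pairs $(\tilde X_i,\tilde X_i')$, with $\tilde X_i$ uniform and $\tilde X_i'\sim p(\cdot|\tilde X_i)$. To isolate the backward pass, we also give the estimator the initial density, $g$, $z_{1:T}$ and all the exact densities $\pi_t$ and $q_t$. This information strengthens the lower bound. The upper bound relies on $\pi_t$ and $q_t$.

For $\tau\in(0,\infty]$ define
$$\mathcal R_l(\tau)=\inf_{\hat m}\ \sup\ \max_{t\le T}\ \mathbb E\,\big\|\hat m_{X_t|z_{1:T}}-m_{X_t|z_{1:T}}\big\|_{\mathcal H},$$
where the supremum is over smoothing problems that satisfy (A1)–(A3) and $T\le\tau\log l$. Put
$$b=\max\{1,K^2-1\}^{1/4},\qquad \gamma=\frac{\log(1/\theta)}{\log(b/\theta)}\in(0,1].$$

Take a test function with $\|f\|_{\mathcal H}\le1$, and let $f_t=f$ and $f_{j+1}=B_jf_j$. Lemma 2.1 and (A2) give
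$$\|f_j\|_\infty\le\bar k^{1/2},\qquad [f_j]\le b^{\,j-t},\qquad \operatorname{osc}f_j\le2\bar k^{1/2}\theta^{\,j-t}. \tag{2}$$
So $f_j$ may become rougher while its amplitude shrinks. The exponent is decided by the amplitude that remains when $f_j$ becomes too rough for the sample to resolve.

### 3.2 A Stabilized Backward Pass

For the optimal exponent we must resolve almost $l$ frequencies, and we cannot afford to lose a constant factor at each step. Define
$$D=\Big\lceil\frac{\log l}{2\log(1/\theta)}\Big\rceil,\qquad n=\lfloor l/D\rfloor,\qquad \eta=\frac1{\kappa^3D},\qquad \Phi(h)=\|h\|_1+\eta\|h\|_2 .$$
Let $N$ be the largest nonnegative integer with $(2N+1)^d\le n/(\kappa^{11}D^4)$. It exists for large $l$ when $\kappa=l^{o(1)}$. Let $\Pi$ be the Fourier projection onto $|v|_\infty\le N$, with integral kernel $\Pi(x,y)$.

**Algorithm 1:** Stabilized backward pass for time $t$

> **Input:** the densities $\pi_j,q_j$, and $D$ disjoint blocks of $n$ transition pairs
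>
> **Initialize:** $t'=\min\{T,t+D\}$ and $h_{t'}=\pi_{t'}$
>
> **for** $j=t'-1$ down to $t$, using a fresh block $I_j$, **do**
>
> $\qquad\tilde h_j=\dfrac1n\displaystyle\sum_{i\in I_j}\frac{\pi_j(\tilde X_i)\,h_{j+1}(\tilde X_i')}{q_j(\tilde X_i')}\,\Pi(\tilde X_i,\cdot)$
>
> $\qquad h_j=\arg\min\{\Phi(h):h\in L^2,\ \Pi h=\tilde h_j\}$
>
> **end**
>
> **Return:** $m_{h_t}$

The norm $\Phi$ is uniformly convex and equivalent to the $L^2$ norm. Hence the minimizer exists, is unique, and depends continuously on $\tilde h_j$. The minimization keeps the total mass of $|h_j|$ from growing geometrically. The algorithm serves to identify the statistical rate, and we make no claim about its computational cost.

### 3.3 The Minimax Exponent

**Theorem 3.1.** *Fix $s>d/2$, $K>1$, $\theta\in(0,1)$ and $\tau\in(0,\infty]$. Let $\kappa=\kappa_l$ satisfy $\kappa_l/\log l\to\infty$ and $\kappa_l=l^{o(1)}$. Then $\mathcal R_l(\tau)=l^{-\alpha(\tau)+o(1)}$, where*
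$$\alpha(\tau)=\min\Big\{\frac12,\ \max\Big\{\frac sd-\tau\log b,\ \frac{\gamma s}d\Big\}\Big\}\quad(\tau<\infty),\qquad \alpha(\infty)=\min\Big\{\frac12,\ \frac{\gamma s}{d}\Big\}.$$
*Algorithm 1 attains the upper bound. The lower bound continues to hold under either one of the following additional restrictions:*

*(i) $1-\theta\le p(x'|x)\le1+\theta$ for all $x,x'$;*

*(ii) the observation alphabet is finite and $z_{1:T}$ has probability at least $1/8$.*

The proof is in Sections 6.2 and 6.4. Restriction (i) is the strong mixing condition of the particle smoothing literature. Restriction (ii) shows that the effect does not require an unlikely observation sequence. We do not claim the lower bound under both restrictions at once, or for constant $\kappa$.

In particular, the exponent $1/2$ holds at all lags exactly when
$$K^2\le1+\theta^{\,4-8s/d}.$$

Table 1: The exponent $\alpha(\infty)$ for the Laplacian kernel on the circle ($s=d=1$)

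| | $K=1.5$ | $K=2$ | $K=5$ | $K=10$ |
|---|---|---|---|---|
| $\theta=0.5$ | 0.500 | 0.500 | 0.466 | 0.376 |
| $\theta=0.9$ | 0.500 | 0.277 | 0.117 | 0.084 |
| $\theta=0.99$ | 0.153 | 0.035 | 0.012 | 0.009 |

### 3.4 Time-Uniform Consistency of Smoothing

The theorem of [12] assumes accurate inputs and does not specify how they were obtained. Call estimates of the filtering and conditional kernel means *$\delta$-accurate* if, at all times,
$$\|\hat m_{X_t|z_{1:t}}-m_{\pi_t}\|_{\mathcal H}\le\delta,\qquad\|\Delta\xi_t\|\le\delta^2 .$$

**Theorem 3.2.** *Let $K^2>2$. Consider methods that see only $\delta$-accurate estimates. Their smallest worst-case error in $\mathcal H$, over all such inputs, all problems satisfying (A1) and (A2), and all $t\le T$, is $\delta^{\gamma+o(1)}$ as $\delta\to0$. It is attained by the recursion of [12], restarted for each $t$ from the filtering estimate at time $\min\{T,t+D_\delta\}$, where $D_\delta=\lfloor\log(1/\delta)/\log(b/\theta)\rfloor$.*

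Thus, if the input bounds hold with exponents $\alpha$ and $\beta$ uniformly in time, the rule $\min\{\alpha,\beta\}$ becomes exactly $\gamma\min\{\alpha,\beta\}$. For large $K$, access to the data and to the exact filter does not restore the original rule.

**Proposition 3.3.** *In the setting of Theorem 3.1, let $K^2>2$ and $\tau=\infty$. Suppose that the estimator also receives conditional kernel means with $\|\Delta\xi_t\|\le1/l$ at all times. Its worst-case risk over problems and such inputs is at least $l^{-\gamma(2s/d+1/2)-o(1)}$.*

We do not claim that this last exponent is sharp. Both proofs are in Section 6.5.

## 4 Example: A Ladder of Frequencies

The lower bounds that involve $b$ all come from one model. It passes one bit from the first state to the last, storing it in oscillations whose frequency can increase geometrically. The filter learns nothing about the bit before the last observation.

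### 4.1 The Model

Let $K^2>2$. Fix $\epsilon\in(0,1)$ so small that
$$\Lambda:=\big((1-\epsilon)^2\,b/\theta\big)^{1/s}>1 .$$
For a function $G$ on $\mathbb R/\mathbb Z$ with mean zero, write $|G|_a^2=\sum_{r\ne0}|r|^{2a}|\hat G(r)|^2$. We need a waveform that is nearly extremal for both the supremum norm and the Sobolev norm.

**Lemma 4.1.** *There are an odd trigonometric polynomial $F$ with $|F|\le1$ and a union of two intervals $S=-S$ such that $W=1_S/|S|$ satisfies*
$$\int F^2W\ge1-\epsilon,\qquad |F|_s\,|FW|_{-s}\le(1-\epsilon)^{-1}.$$

Also fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\int\psi^2>1-\epsilon$, invariant under $y_1\mapsto1-y_1$. For a cube $Q$, let $\psi_Q$ be $\psi$ translated and dilated to $Q$, with its height unchanged.

**Layers:** Let $T$ and $\Omega$ be large integers. Cut the circle of the first coordinate $x_1$ into $T^2$ equal intervals. For $1\le j\le T$, *layer* $A_j$ consists of the points whose first coordinate lies in an interval with index congruent to $j$ modulo $T$. Each layer has measure $1/T$.

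Choose positive multiples $M_1,\dots,M_T$ of $T^2$ such that, for a fixed constant $A$,
$$M_j\le\Omega^A,\qquad M_{j+1}\le(1+1/\Omega)\,\Lambda M_j . \tag{3}$$
Divide $A_j$ into grid cubes of side $1/M_j$, and give each cube a sign $\sigma_Q=\pm1$. With $\omega_j=\Omega M_j$, define
$$u_j(x)=F(\omega_jx_1)\sum_{Q\subset A_j}\sigma_Q\psi_Q(x),\qquad r_j(x)=T\,W(\omega_jx_1)\,1_{A_j}(x).$$
Thus $r_j$ is the uniform density on $S_j=\{x\in A_j:\omega_jx_1\in S\}$.

- **Transition Process**: Take $\chi\in\{0,1-1/T\}$, and put $a_j=1-\chi+\chi r_{j+1}$ for $0\le j<T$. The initial density is $a_0$. For $x\in A_T$ let $p(\cdot|x)=1$. For $x\in A_j$ with $j<T$, let
$$p(x'|x)=a_j(x')\big(1+\theta\,u_j(x)\,u_{j+1}(x')\big). \tag{4}$$
- **Measurement Process**: A state in $S_j$ with $j<T$ emits the symbol $j$. A state $x\in S_T$ emits $T$ with probability $(1+u_T(x))/2$, and $T+1$ otherwise. All other states emit $0$.

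The observed sequence is $z_{1:T}=(1,2,\dots,T)$.

### 4.2 Filtering and Smoothing in the Model

In statements about this model, $C$ denotes constants that depend only on $s,d,K,\theta,\epsilon$ and $A$.

**Proposition 4.2.** *If $T$ and $\Omega$ are large enough, the following hold for all signs and both values of $\chi$.*

*(a) The problem satisfies (A1), (A2), and (A3) with $\kappa=CT$. It satisfies restriction (i) if $\chi=0$, and restriction (ii) if $\chi=1-1/T$.*

*(b) We have $\pi_T=r_T(1+u_T)$. For $j<T$ we have $\pi_j=r_j$, $q_j=a_j$ and*
$$m_{X_j|x',z_{1:j}}=m_{r_j}+\theta\,u_{j+1}(x')\,m_{u_jr_j}.$$

*(c) We have $\|m_{u_jr_j}\|_{\mathcal H}\le CT^{1/2}\omega_j^{-s}$ for $j\le T$. For $j<T$,*
$$\lambda_j:=\theta\|u_{j+1}\|_{\mathcal H}\|m_{u_jr_j}\|_{\mathcal H}\le C(M_{j+1}/M_j)^s .$$

*(d) There is $c\in[(1-\epsilon)^2,1]$, independent of the signs, such that*
$$m_{X_1|z_{1:T}}=m_{r_1}+\Psi,\qquad \Psi=(\theta c)^{T-1}m_{u_1r_1},\qquad\|\Psi\|_{\mathcal H}\ge C^{-1}(\theta c)^T\omega_1^{-s}.$$

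Lemma 4.1 and Proposition 4.2 are proved in Section 6.3.

## 5 Conclusion

For Sobolev kernels on the torus, we have found the optimal rate exponent of the backward pass under (A1)–(A3), when the filter is exact and the density bounds grow slowly. Above an explicit threshold, the exponent depends on the size of $\|\xi_t\|$, so a time-uniform root-$l$ guarantee needs a stronger assumption. Remark 6.1 shows that any fixed gain of derivatives in the backward operators restores the exponent $1/2$. The case of constant $\kappa$ remains open.

## 6 Supplementary Materials

### 6.1 Proof of Lemma 2.1

(a) There is a Hilbert–Schmidt operator $V$ with $\xi(x,\tilde x)=\langle k(\cdot,x),Vk(\cdot,\tilde x)\rangle_{\mathcal H}$ and $\|V\|_{\rm HS}=\|\xi\|$. For a finite sum $f=\sum_ic_ik(\cdot,x_i)$,
$$\Big\|\sum_ic_i\mu_{x_i}\Big\|_{\mathcal H}^2=\langle f,Vf\rangle_{\mathcal H}\le\|V\|\,\|f\|_{\mathcal H}^2 .$$
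So $U$ is well defined on such sums and extends boundedly to $\mathcal H$, with $U^*U=V$.

(b) Apply (a) to $\mu_{x'}=m_{X_t|x',z_{1:t}}$. Then $U^*f(x')=\langle f,\mu_{x'}\rangle_{\mathcal H}=B_tf(x')$. Hence $B_t=U^*$, and $\|B_t^*B_t\|_{\rm HS}=\|U^*U\|_{\rm HS}\le K$. If $f$ is a unit vector orthogonal to $1$, then
$$K^2\ge\langle B_t^*B_t1,1\rangle_{\mathcal H}^2+\langle B_t^*B_tf,f\rangle_{\mathcal H}^2=1+\|B_tf\|_{\mathcal H}^4 .$$
Since $B_t$ fixes constants, the claim follows. □

### 6.2 Proof of Theorem 3.1: Upper Bound

We have $D,\kappa,\eta^{-1}=l^{o(1)}$, $n=l^{1-o(1)}$ and $N=l^{1/d-o(1)}$. All estimates below are uniform over problems and over $t$.

**One step.** Define
$$\bar h_j(x)=\pi_j(x)\int\frac{p(x'|x)\,h_{j+1}(x')}{q_j(x')}\,dx',\qquad \nu_j=\tilde h_j-\Pi\bar h_j .$$
By Fubini's theorem and (A3),
$$\int f\bar h_j=\int(B_jf)\,h_{j+1},\qquad\|\bar h_j\|_1\le\|h_{j+1}\|_1,\qquad\|\bar h_j\|_\infty\le\kappa^3\|h_{j+1}\|_1 . \tag{5}$$
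The block $I_j$ is independent of $h_{j+1}$, and each of its pairs has joint density $p(x'|x)$. Hence $\mathbb E[\tilde h_j\mid h_{j+1}]=\Pi\bar h_j$. Bounding a variance by a second moment and using (A3), we get for every fixed $\phi\in L^2$
$$\mathbb E\Big[\Big(\int\nu_j\phi\Big)^2\,\Big|\,h_{j+1}\Big]\le\frac{\kappa^5}{n}\,\|h_{j+1}\|_2^2\,\|\Pi\phi\|_2^2 . \tag{6}$$

**Stability.** Sum (6) over an orthonormal basis of the range of $\Pi$. The choice of $N$ gives
$$\mathbb E\big[\|\nu_j\|_2^2\mid h_{j+1}\big]\le(\eta/D)^2\|h_{j+1}\|_2^2\le\Phi(h_{j+1})^2/D^2 .$$
The function $\bar h_j+\nu_j$ is feasible in the minimization that defines $h_j$. By (5),
$$\Phi(h_j)\le\Phi(\bar h_j)+\Phi(\nu_j)\le(1+1/D)\,\Phi(h_{j+1})+2\|\nu_j\|_2 .$$
Minkowski's inequality yields
$$\big(\mathbb E\,\Phi(h_j)^2\big)^{1/2}\le(1+3/D)\big(\mathbb E\,\Phi(h_{j+1})^2\big)^{1/2}.$$
There are at most $D$ steps and $\Phi(\pi_{t'})\le2$, so $\mathbb E\,\Phi(h_j)^2\le4e^6$ throughout. Consequently
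$$\mathbb E\|h_j\|_2^2\le l^{o(1)},\qquad\mathbb E\|\bar h_j\|_2^2\le l^{o(1)}. \tag{7}$$

**Error decomposition.** Let $\|f\|_{\mathcal H}\le1$, and define $f_j$ as in (2). We have $\Pi(h_j-\bar h_j)=\nu_j$. Telescoping with (1) and (5) gives
$$\int f\,(h_t-\pi_{t|T})=\sum_{j=t}^{t'-1}\int\nu_jf_j+\sum_{j=t}^{t'-1}\int(h_j-\bar h_j)(I-\Pi)f_j+\int f_{t'}\,(\pi_{t'}-\pi_{t'|T}). \tag{8}$$
The supremum of the left side over $f$ is the error in $\mathcal H$. We bound the three terms on the right.

For the first term, let $(e_a)$ be an orthonormal basis of $\mathcal H$. The map $f\mapsto f_j$ is a Markov operator, and $\sum_ae_a(x)^2=\bar k$. Jensen's inequality therefore gives $\sum_a(e_a)_j(x)^2\le\bar k$. By (6) and (7),
$$\mathbb E\sup_{\|f\|_{\mathcal H}\le1}\Big(\int\nu_jf_j\Big)^2=\sum_a\mathbb E\Big(\int\nu_j\,(e_a)_j\Big)^2\le l^{-1+o(1)} .$$

For the second term, note that $\Pi$ fixes constants. By (2),
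$$\|(I-\Pi)f_j\|_2\le\min\big\{N^{-s}b^{\,j-t},\ 2\bar k^{1/2}\theta^{\,j-t}\big\}. \tag{9}$$
A minimum is at most the geometric mean with weights $\gamma$ and $1-\gamma$. Since $b^\gamma\theta^{1-\gamma}=1$, the right side of (9) is $O(N^{-\gamma s})$. If $\tau<\infty$, it is also at most $N^{-s}l^{\tau\log b}$. By (7) and the Cauchy–Schwarz inequality, the second term of (8) contributes at most $l^{o(1)}$ times the smaller of these bounds.

The third term vanishes if $t'=T$. Otherwise it is at most $\operatorname{osc}f_{t'}\le2\bar k^{1/2}\theta^D\le2\bar k^{1/2}l^{-1/2}$.

Each sum has at most $D$ terms, so the risk is at most $l^{-\alpha(\tau)+o(1)}$. □

**Remark 6.1.** Suppose in addition that $\|B_jf\|_{(s+s')}\le K'\|f\|_{\mathcal H}$ for all $j$, with fixed $s'>0$ and $K'$. Put $a=s/(s+s')<1$. Hölder's inequality gives
$$\|f_{j+1}\|_{\mathcal H}\le\|f_{j+1}\|_{(s+s')}^a\|f_{j+1}\|_2^{1-a}\le(K'\|f_j\|_{\mathcal H})^a\,\bar k^{(1-a)/2}.$$
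So $\|f_j\|_{\mathcal H}$ stays bounded, the left side of (9) is $O(N^{-s})$, and the risk is at most $l^{-1/2+o(1)}$ at all lags.

### 6.3 Analysis of the Ladder

**Proof of Lemma 4.1.** Let $Z_R$ be the sum of $r^{-2s}$ over odd integers $1\le r\le R$. Since $2s>1$, $Z_\infty$ is finite. Put
$$F(y)=Z_R^{-1}\sum_{1\le r\le R,\ r\text{ odd}}r^{-2s}\cos\big(2\pi r(y-\tfrac14)\big).$$
Then $F$ is odd, $|F|\le1$, $F(\pm\frac14)=\pm1$ and $|F|_s^2=1/(2Z_R)$.

Let $S$ consist of two intervals of equal length centered at $\pm\frac14$, and let this length tend to zero. Then $\int F^2W\to1$. The Fourier coefficients of $FW$ are bounded by $1$, and their moduli tend to $|\sin(\pi r/2)|$. By dominated convergence, $|FW|_{-s}^2\to2Z_\infty$. Thus $|F|_s|FW|_{-s}\to(Z_\infty/Z_R)^{1/2}$. Choose $R$ large, and then choose the intervals short. □

**Lemma 6.2.** *Let $(G,a)$ be $(F,s)$ or $(FW,-s)$. Let $1\le M\le\Omega^A$ be an integer and $\omega=\Omega M$. Let $e=\sum_Q\sigma_Q\psi_Q$, summed over the grid cubes of side $1/M$, with $\sigma_Q\in\{0,\pm1\}$. As $\Omega\to\infty$, uniformly in $M$ and $\sigma$,*
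$$\|G(\omega x_1)\,e\|_{(a)}\le(1+o(1))\,\omega^a\,|G|_a\,\|e\|_2 .$$

*Proof.* Assume $e\ne0$, so that $\|e\|_2\ge M^{-d/2}\|\psi\|_2$. Then $\omega^a\|e\|_2$ is bounded below by a fixed negative power of $\Omega$. Write $e=e^0+e^1$, where $e^0$ contains the frequencies $|v|\le M\sqrt\Omega=\omega/\sqrt\Omega$.

The spectrum of $G(\omega x_1)e^0$ lies in the balls of radius $\omega/\sqrt\Omega$ around the points $(r\omega,0,\dots,0)$. Only $r\ne0$ occurs, because $G$ is odd. The balls are disjoint for $\Omega>4$, and on the $r$-th ball $\langle v\rangle=(1+O(\Omega^{-1/2}))|r|\omega$. Hence
$$\|G(\omega x_1)e^0\|_{(a)}=(1+o(1))\,\omega^a|G|_a\|e^0\|_2 ,$$
and $\|e^0\|_2\le\|e\|_2$.

For every integer $m>s+d$, the derivatives of $e$ of order $m$ are bounded by $C_mM^m$. Therefore $|\hat e(v)|\le C_m(M/|v|)^m$, and
$$E:=\sum_{|v|>M\sqrt\Omega}\langle v\rangle^s|\hat e(v)|\le C_m(M\sqrt\Omega)^{s+d}\,\Omega^{-m/2}.$$
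Since $m$ is arbitrary, $E$ decays faster than every power of $\Omega$. If $a=-s$, then $\|G(\omega x_1)e^1\|_{(a)}\le\|G\|_\infty E$. If $a=s$, then $G$ is a trigonometric polynomial, and $\langle v+v'\rangle\le\sqrt2\langle v\rangle\langle v'\rangle$ gives $\|G(\omega x_1)e^1\|_{(a)}\le C\omega^sE$. In both cases the contribution of $e^1$ is $o(\omega^a\|e\|_2)$. □

**Proof of Proposition 4.2.** In the local coordinate $y\in[0,1)^d$ of a cube of layer $j$, we have $\omega_jx_1\equiv\Omega y_1$ modulo $1$. The reflection $y_1\mapsto1-y_1$ preserves $\psi$ and $W(\Omega y_1)$, and reverses the sign of $F(\Omega y_1)$. Hence
$$\int u_j=\int u_jr_j=0,\qquad c:=\int u_j^2r_j=\int_{[0,1]^d}(F^2W)(\Omega y_1)\,\psi(y)^2\,dy . \tag{10}$$
The number $c\le1$ depends on neither $j$ nor the signs. By the Riemann–Lebesgue lemma it tends to $\int F^2W\int\psi^2>(1-\epsilon)^2$ as $\Omega\to\infty$. By (10) and $|u_j|\le1$, formula (4) defines a transition density.

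*Part (b).* The density $a_{j-1}$ is a positive constant on $S_j$. Conditioning it on the symbol $j$ gives $r_j$ if $j<T$, and $r_T(1+u_T)$ if $j=T$. By (4) and (10), the prediction from $r_j$ is $a_j$. Induction gives the formulas for $\pi_j$ and $q_j$. The factor $a_j(x')$ cancels in the backward kernel, so for every $x'$
$$B_jf(x')=\int fr_j+\theta\,u_{j+1}(x')\int fu_jr_j . \tag{11}$$
This gives the conditional kernel means.

*Part (c).* The envelope $e_j=\sum_{Q\subset A_j}\sigma_Q\psi_Q$ has $\|e_j\|_2\le T^{-1/2}$, and $u_jr_j=T\,(FW)(\omega_jx_1)\,e_j$. Lemma 6.2 gives
$$\|u_j\|_{\mathcal H}\le(1+o(1))\,T^{-1/2}\omega_j^s|F|_s,\qquad\|m_{u_jr_j}\|_{\mathcal H}\le(1+o(1))\,T^{1/2}\omega_j^{-s}|FW|_{-s}. \tag{12}$$
This proves (c). Together with (3), Lemma 4.1 and the definition of $\Lambda$, it also gives
$$\lambda_j\le(1+o(1))\,\frac{\theta\Lambda^s}{1-\epsilon}=(1+o(1))(1-\epsilon)\,b . \tag{13}$$

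*Part (a).* The density $r_j$ depends only on $x_1$ and has period $1/T$. Its Fourier coefficients are bounded by $1$, so
$$\|m_{r_j}-1\|_{\mathcal H}^2\le\sum_{r\ne0}|rT|^{-2s}\le CT^{-2s}.$$
Write $u=u_{j+1}$. By (b),
$$\xi_j=\|m_{r_j}\|_{\mathcal H}^2\,1\otimes1+\theta\langle m_{r_j},m_{u_jr_j}\rangle_{\mathcal H}\,(1\otimes u+u\otimes1)+\theta^2\|m_{u_jr_j}\|_{\mathcal H}^2\,u\otimes u .$$
Both $u$ and $m_{u_jr_j}$ are orthogonal to $1$, by (10). Hence the four tensors are orthogonal, and $m_{r_j}$ may be replaced by $m_{r_j}-1$ in the inner product. By (13),
$$\|\xi_j\|^2\le\|m_{r_j}\|_{\mathcal H}^4+2\lambda_j^2\|m_{r_j}-1\|_{\mathcal H}^2+\lambda_j^4\le1+(1-\epsilon)^4b^4+o(1).$$
Since $K^2=1+b^4$, (A1) holds for large $T$ and $\Omega$.

By (10), $|\int fu_jr_j|\le\frac12\operatorname{osc}f$. Since $\operatorname{osc}u_{j+1}\le2$, formula (11) gives (A2). Both $p$ and $\pi_j$ are at most $2T/|S|$, and $q_j\ge1/T$, which gives (A3).

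If $\chi=0$, then (4) gives $|p-1|\le\theta$. If $\chi=1-1/T$, then $a_{j-1}$ puts mass at least $\chi$ on $S_j$. The observed sequence then has probability at least $\chi^T/2\ge1/8$.

*Part (d).* Suppose $\pi_{j+1|T}=r_{j+1}(1+w\,u_{j+1})$ for a number $w$. Then (1), (10) and (11) give $\pi_{j|T}=r_j(1+\theta cw\,u_j)$. Starting from $w=1$ at time $T$, we obtain the formula for $\Psi$. Finally,
$$\|m_{u_1r_1}\|_{\mathcal H}\ge\frac{\langle m_{u_1r_1},u_1\rangle_{\mathcal H}}{\|u_1\|_{\mathcal H}}=\frac{c}{\|u_1\|_{\mathcal H}}\ge C^{-1}\omega_1^{-s}$$
by (12). □

### 6.4 Proof of Theorem 3.1: Lower Bound

**The bound $l^{-1/2}$.** Let $\phi(x)=\cos(2\pi x_1)$ and $T=2$. Take a uniform initial density and
$$p_\pm(x'|x)=1\pm l^{-1/2}\phi(x)\phi(x'),\qquad g(0|x)=\tfrac12,\qquad g(\pm1|x)=\tfrac14(1\pm\phi(x)).$$
Let $z_{1:2}=(0,1)$, which has probability $1/8$. Both models have $\pi_1=q_1=1$ and $\pi_2=1+\phi$. Their backward operators are $B_1f=\int f\pm l^{-1/2}\phi\int f\phi$. Since $K>1$, they satisfy (A1)–(A3), (i) and (ii) for large $l$. Their smoothing densities at time $1$ are $1\pm\frac12l^{-1/2}\phi$.

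The law of each training sample has $\chi^2$-divergence $(1+\frac1{4l})^l-1\le e^{1/4}-1$ from the uniform law. The two laws are therefore within total variation distance $(e^{1/4}-1)^{1/2}<0.6$. The two-point inequality (14) below gives a risk of at least a constant times $l^{-1/2}$.

This settles the case $K^2\le2$, where $\alpha(\tau)=1/2$. From now on $K^2>2$, and we use the ladder.

**The sample graph.** Take the cubes of all layers as vertices. Each training pair with $\tilde X_i\in A_j$ and $\tilde X_i'\in A_{j+1}$, for some $j<T$, defines an edge between the cubes that contain its two points.

**Lemma 6.3.** *Fix $1\le j_0<T$. For $\zeta=\pm1$, let $\Sigma_\zeta$ be the set of sign assignments that equal $\zeta$ on layers $1,\dots,j_0$ and $+1$ on layer $T$. Let $\mathcal E$ be the event that a path in the sample graph joins a layer $j\le j_0$ to layer $T$. Suppose that $\mathcal E$ has probability at most $1/2$ under every assignment. Then every estimator has risk at least $\|\Psi\|_{\mathcal H}/2$ at time $1$ for some assignment in $\Sigma_+\cup\Sigma_-$. This remains true if the estimator receives further inputs that are the same for all these assignments.*

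*Proof.* By construction and Proposition 4.2(b), the initial density, $g$, $z_{1:T}$, $\pi_j$ and $q_j$ are the same for all these assignments. By part (d), the target takes a single value $m_\zeta$ on $\Sigma_\zeta$, and $\|m_+-m_-\|_{\mathcal H}=2\|\Psi\|_{\mathcal H}$. Let $P_\zeta$ be the density of the sample, averaged uniformly over $\Sigma_\zeta$.

By (4), the likelihood of a sample depends on the signs only through the products $\sigma_Q\sigma_{Q'}$ along its edges. Fix a sample outside $\mathcal E$. Flip all signs in every connected component that meets one of the layers $1,\dots,j_0$, counting isolated vertices as components. No sign in layer $T$ changes. This operation is a bijection from $\Sigma_+$ to $\Sigma_-$ that preserves the likelihood. Hence $P_+=P_-$ outside $\mathcal E$, and $\int\min(P_+,P_-)\ge1/2$.

By the triangle inequality,
$$\max_\zeta\mathbb E_{P_\zeta}\|\hat m-m_\zeta\|_{\mathcal H}\ge\tfrac12\|m_+-m_-\|_{\mathcal H}\int\min(P_+,P_-). \tag{14}$$
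The largest risk over $\Sigma_\zeta$ is at least the average, which proves the lemma. □

**Choice of parameters.** Put
$$\tau_0=\min\Big\{\tau,\frac{s}{d\log(b/\theta)}\Big\},\qquad L=\lfloor(1-\epsilon)\tau_0\log l\rfloor,\qquad J=\lceil1/\epsilon\rceil+2,\qquad T=L+J,$$
$$\Omega=\lceil l^\epsilon\rceil,\qquad M_j=T^2\big\lceil\Omega\,l^{1/d}\Lambda^{-\max\{L-j,0\}}\big\rceil .$$
Since $\Lambda^L\le l^{1/d}$, the quantity inside the ceiling is at least $\Omega$. So (3) holds for large $l$, with $A=2+1/\epsilon$. Also $T\le\tau\log l$ and $CT\le\kappa_l$ for large $l$. By Proposition 4.2(a), every sign assignment gives an admissible problem, and $\chi$ can be chosen to meet (i) or (ii).

**Absence of paths.** We apply Lemma 6.3 with $j_0=1$. Layers $L,\dots,T$ use the same grid, of side $1/M$ with $M^d\ge l^{1+\epsilon}$. On $\mathcal E$ there is a self-avoiding path from layer $T$ to layer $1$. Edges join consecutive layers, so its first $J$ edges stay in layers $L,\dots,T$. They come from $J$ distinct training pairs.

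There are at most $M^{d(J+1)}$ choices for the cubes on this initial segment, and at most $l^J$ choices for the pairs. The layers determine the orientation of each edge. Since $p\le CT$, a given pair produces a given edge with probability at most $CTM^{-2d}$. By independence,
$$\mathbb P(\mathcal E)\le(CT)^J\,l^J\,M^{-d(J-1)}\le(CT)^J\,l^{1-\epsilon(J-1)}\le(CT)^Jl^{-\epsilon}\to0 .$$

**Size of the signal.** We have $\omega_1\le2T^2\Omega^2l^{1/d}\Lambda^{1-L}$ and $\theta c\Lambda^s\ge(1-\epsilon)^4b$. Lemma 6.3 and Proposition 4.2(d) give
$$\mathcal R_l(\tau)\ge\tfrac12\|\Psi\|_{\mathcal H}\ge l^{-s/d-2s\epsilon-o(1)}\big((1-\epsilon)^4b\big)^L .$$
Letting $l\to\infty$ and then $\epsilon\to0$, we obtain
$$\limsup_{l\to\infty}\frac{-\log\mathcal R_l(\tau)}{\log l}\le\frac sd-\tau_0\log b .$$
The right side equals $\max\{s/d-\tau\log b,\ \gamma s/d\}$ for finite $\tau$, and $\gamma s/d$ for $\tau=\infty$. Together with the bound $l^{-1/2}$, this completes the proof of Theorem 3.1. □

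### 6.5 Proofs of Theorem 3.2 and Proposition 3.3

**Upper bound in Theorem 3.2.** Write $U_j=B_j^*$. Lemma 2.1(a), applied to the estimation errors, gives bounded operators $\hat U_j$ with
$$\hat U_jk(\cdot,x')=\hat m_{X_j|x',z_{1:j}},\qquad\|\hat U_j-U_j\|\le\delta .$$
Put $t'=\min\{T,t+D_\delta\}$. The restarted recursion of [12] is $\hat\mu_{t'}=\hat m_{X_{t'}|z_{1:t'}}$ and $\hat\mu_j=\hat U_j\hat\mu_{j+1}$. Its exact counterpart is $\mu_j=U_j\cdots U_{t'-1}m_{\pi_{t'}}$. This is the kernel mean of a probability distribution, so $\|\mu_j\|_{\mathcal H}\le\bar k^{1/2}$. We have
$$\hat\mu_j-\mu_j=U_j\cdots U_{t'-1}(\hat\mu_{t'}-\mu_{t'})+\sum_{i=j}^{t'-1}U_j\cdots U_{i-1}(\hat U_i-U_i)\hat\mu_{i+1}.$$
By (2), each product of the $U$'s here has norm at most $C_0b^{D_\delta}$, where $C_0=1+\bar k^{1/2}$. Also $b^{D_\delta}\delta\le\theta^{D_\delta}\le\delta^\gamma/\theta$. If the errors at all times after $j$ are at most $1$, it follows that
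$$\|\hat\mu_j-\mu_j\|_{\mathcal H}\le C_0^2(D_\delta+1)\,\delta^\gamma/\theta .$$
For small $\delta$ the right side is at most $1$, so backward induction proves this bound for all $t\le j\le t'$. Finally, as for the last term of (8),
$$\|\mu_t-m_{X_t|z_{1:T}}\|_{\mathcal H}\le2\bar k^{1/2}\theta^{D_\delta}.$$
The total error is $O(\delta^\gamma\log(1/\delta))$.

**Lower bound in Theorem 3.2.** Use the ladder with $\chi=0$, all signs positive, and
$$\Omega=\lceil\delta^{-\epsilon}\rceil,\qquad T=\Big\lceil\frac{\log(1/\delta)}{s\log\Lambda}\Big\rceil,\qquad M_j=T^2\lceil\Omega\Lambda^j\rceil .$$
Condition (3) holds for a fixed $A$. By Proposition 4.2(c), $\|m_{u_Tr_T}\|_{\mathcal H}\le CT^{1/2}\Omega^{-2s}\delta\le\delta$ for small $\delta$.

Form a second problem by exchanging the symbols $T$ and $T+1$ in the measurement process. This changes $\pi_T$ to $r_T(1-u_T)$, and leaves the earlier filters and all backward operators unchanged. The proof of part (d), started from $w=-1$, shows that the target at time $1$ becomes $m_{r_1}-\Psi$.

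The estimates $m_{r_1},\dots,m_{r_T}$, together with the exact conditional kernel means, are $\delta$-accurate for both problems. On this input, any method has error at least
$$\|\Psi\|_{\mathcal H}\ge\delta^{2s\epsilon+o(1)}\big((1-\epsilon)^2\theta\big)^T$$
in one of them. The exponent of $\delta$ on the right tends to $\gamma$ when first $\delta\to0$ and then $\epsilon\to0$. □

**Proof of Proposition 3.3.** Use the ladder with $\chi=0$, $\Omega=\lceil l^\epsilon\rceil$ and
$$L=\Big\lceil\Big(\frac2d+\frac1{2s}\Big)\frac{\log l}{\log\Lambda}\Big\rceil,\qquad T=L+2,$$
$$M_j=T^2\lceil\Omega^2\Lambda^j\rceil\quad(j\le L),\qquad M_{L+1}=T^2\lceil\Omega\,l^{2/d}\rceil,\qquad M_T=T^2 .$$
Condition (3) holds for a fixed $A$. For $j\in\{L,L+1\}$ we have $M_{j+1}/M_j\le2\Omega^{-1}l^{-1/(2s)}$, so Proposition 4.2(c) gives $\lambda_j\le l^{-1/2}$ for large $l$.

We apply Lemma 6.3 with $j_0=L$. For $j<L$, supply the exact conditional kernel means. They do not depend on $\zeta$, because $u_j$ and $u_{j+1}$ change sign together. For $j\in\{L,L+1\}$, supply the constant estimate $m_{r_j}$, for which $\|\Delta\xi_j\|=\lambda_j^2\le1/l$. These inputs are the same throughout $\Sigma_+\cup\Sigma_-$.

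On $\mathcal E$, some cube of layer $L+1$ contains both $\tilde X_i'$ and $\tilde X_{i'}$ with $i\ne i'$. Since $\tilde X_{i'}$ is uniform and independent of $\tilde X_i'$,
$$\mathbb P(\mathcal E)\le l^2M_{L+1}^{-d}\le\Omega^{-d}\to0 .$$
The worst-case risk is therefore at least
$$\tfrac12\|\Psi\|_{\mathcal H}\ge l^{-3s\epsilon-o(1)}\big((1-\epsilon)^2\theta\big)^L .$$
Letting $l\to\infty$ and then $\epsilon\to0$ gives the exponent $\gamma(2s/d+1/2)$. □
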